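# Metastability and Oscillations in Electric Vehicle Charging with One Charger per Bus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fluid model of Aveklouris, Vlasiou and Zwart for electric vehicle (EV) charging has a unique invariant point, given by an optimal power flow (OPF) problem. It is derived for large parking lots but applied to feeders with one charger per bus. We determine how far it extends in that direction, assuming proportional fairness, the linearized Distflow model, constant Poisson arrivals and finitely many exponential EV types. We construct feeders whose scaled number of uncharged EVs follows any prescribed observable linear system with nonlinear output feedback, to any accuracy, on any compact set where the output is positive. In particular, a feeder with $I$ buses can have any finite list of metastable congestion levels and mixing time $e^{\Theta(I)}$. It can also oscillate by an arbitrary factor for an exponentially long time. Conversely, if charging rates are bounded below and the feeder has $o(I)$ leaves, the OPF problem with exact admission rates is asymptotically accurate. The condition on the number of leaves is sharp.

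## I. Introduction

Residential charging spreads EVs over many buses of a distribution grid, often one vehicle to a bus. The vehicles compete for a limited voltage drop. The resulting Markov chain is too large to solve, so a planner needs an approximation of its long-run behavior.

Carvalho et al. [1] studied this competition by simulation, as a bandwidth-sharing problem. Aveklouris, Vlasiou and Zwart [2] added parking times and finite parking lots and introduced a fluid model. Under a mild support condition, its invariant point is unique and solves a convex OPF problem. Their fluid limit theorem [3], like the earlier one for communication networks [4], fixes the network and lets every station grow. Most experiments in the case study of [2], however, have a single parking space at each bus. This suggests that many small stations might average out as one large station does. Failing that, one might still expect a single equilibrium, which a corrected OPF problem could locate.

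We show that even the weaker expectation is false. Theorem 1 constructs feeders with one charger per bus that reproduce any system
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf F(x_0)$$
with Lipschitz $\mathbf F$ that is observable from $x_0$, on a compact subset of $\{x_0>0\}$. The coordinate $x_0$ is the scaled total number of uncharged EVs. This class contains multistable systems, the van der Pol oscillator and Chua's circuit [5]. The feeders use equal weights, one common voltage limit, exponential distributions and constant arrival rates. All of them meet the uniqueness condition of [2].

The construction uses a number of leaves proportional to the number of buses. Theorem 2 shows that this is necessary. For a fixed set of exponential types and a fixed lower bound on charging rates, the OPF prediction with exact admission rates has long-run error $O((L/I)^{1/6})$ per bus on a feeder with $L$ leaves. This covers line networks.

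Metastability is known for loss networks with alternative routing [6] or mobile customers [7], and has been discussed for TCP [8]. Mean-field queueing networks with routing and priorities can oscillate [9]. Here vehicles do not move, no work is repeated, and a strictly concave utility is maximized at every instant. The continuum of invariant points in [4] is also different, since it arises when the uniqueness condition fails. Mean-field methods were applied to a simpler sharing rule in [10]. We know of no earlier proof of metastability or sustained oscillation under proportional fairness in a model of this kind.

Our approach is inspired by Smale's theorem on competing species [11] and Sonnenschein's theorem on aggregate demand [12]. It exploits the fact that fair allocations can have counterintuitive throughput [13].

Section II describes the model and Section III states the main result. Section IV gives an example with explicit numbers, and Section V treats feeders with few leaves. Proofs are in the Appendix.

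## II. Model description

### A. Network and infrastructure

A feeder is a tree with root $0$, buses $1,\dots,I$, $L$ leaves and nonnegative edge resistances. Let $R(i,j)$ be the resistance of the common part of the paths from the root to $i$ and to $j$. Each bus either has one charger or is a junction with no arrivals. Sums over buses omit junctions.

### B. Stochastic model for EVs

Each charger serves one *type*, a quadruple $(\lambda,\mu,\nu,c)$ of positive numbers. EVs arrive at Poisson rate $\lambda$ and are lost if the space is taken. Their energy requirement $B$ and parking time $D$ are independent and exponential with rates $\mu$ and $\nu$. Their charging rate is capped at $c$. An EV leaves when its parking time ends.

Let $Q_i$ indicate that bus $i$ is occupied, and $Z_i$ that it holds an uncharged EV. Then $(\mathbf Q,\mathbf Z)$ is a Markov chain, in which a charge is completed at rate $\mu_iZ_ip_i(\mathbf Z)$. The processes $Q_i$ evolve independently and are unaffected by charging.

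### C. Charging control rule

For $\mathbf z\in[0,1]^I$, proportional fairness under linearized Distflow chooses $\mathbf p(\mathbf z)$ to solve
$$\max\sum_i z_i\log p_i\quad\text{subject to}\quad 0\le p_i\le c_i,\qquad \sum_iR(i,j)z_ip_i\le\delta\ \text{ for every leaf } j. \tag{1}$$
Here $\delta=(V_0^2-V_{\min}^2)/2$, where $V_0$ is the root voltage and $V_{\min}$ the lowest permitted voltage. The Karush–Kuhn–Tucker (KKT) conditions give multipliers $h_j\ge0$, vanishing on slack constraints, such that
$$p_i=\min\{c_i,1/\pi_i\}\ \text{ if } z_i>0,\qquad \pi_i=\sum_jh_jR(i,j). \tag{2}$$
We call $\pi_i$ the *price* at bus $i$. A feeder has *rate floor* $p_{\min}>0$ if $p_i(\mathbf z)\ge p_{\min}$ for all $\mathbf z\in[0,1]^I$ with $z_i>0$.

### D. Fluid approximation

For admission rates $\gamma_i$, the invariant point of [2] solves
$$z_i^*=\frac{\gamma_i}{\nu_i+\mu_ip_i(\mathbf z^*)}. \tag{3}$$
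By [2, Theorem 1], the solution is unique and is obtained from an OPF problem whenever the left endpoint of the support of $D/B$ is at most $1/c$. For our types that endpoint is zero.

With one space, [2] uses $\gamma_i=\min\{\lambda_i,\nu_i\}$. The exact long-run admission rate is
$$\gamma_i=\lambda_i\nu_i/(\lambda_i+\nu_i). \tag{4}$$

## III. Dynamics of feeders with many leaves

Let $d\ge1$, index the coordinates of $\mathbb R^{d+1}$ by $0,\dots,d$, and let $|\cdot|$ be the maximum norm.

**Definition 1.** A vector field $\mathbf f(\mathbf x)=\mathbf A\mathbf x+\mathbf F(x_0)$ is *admissible* if $\mathbf F:\mathbb R\to\mathbb R^{d+1}$ is Lipschitz and the rows $\mathbf e_0^\top\mathbf A^k$, $0\le k\le d$, are linearly independent.

**Theorem 1 (Prescribed dynamics).** *Let $\mathbf f$ be admissible, $\mathcal K\subset\{x_0>0\}$ compact, and $\eta>0$. There exist $\sigma>0$ and a sequence of feeders with $I\to\infty$, sharing a finite set of types and a rate floor, with the following property.*

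*Each feeder has an affine function $\mathbf X\in\mathbb R^{d+1}$ of $\mathbf Z$ with*
$$X_0=\frac{C_I}{I}\sum_iZ_i,$$
*where $C_I$ has a finite positive limit. Let $\tau=\inf\{t:\mathbf X(t)\notin\mathcal K\}$. For every $\mathbf x\in\mathcal K$ there is an initial distribution under which, with probability at least $1-e^{-\sigma I}$, we have $|\mathbf X(0)-\mathbf x|\le\eta$ and*
$$\Big|\mathbf X(t)-\mathbf X(s)-\int_s^t\mathbf f(\mathbf X(u))\,du\Big|\le\eta \tag{5}$$
*for all $0\le s\le t\le\min\{s+1,\tau,e^{\sigma I}\}$.*

By Gronwall's inequality, $\mathbf X$ can therefore be made to follow the orbit segments in the interior of $\mathcal K$ over any prescribed horizon. Near an attractor the agreement lasts much longer.

**Corollary 1.** *Let $\Omega\subset\{x_0>0\}$ be a compact, invariant, asymptotically stable set of an admissible field, and let $\eta,T>0$. The feeders and initial distributions can be chosen so that the following holds with probability at least $1-e^{-\sigma I}$. On every interval of length $T$ in $[0,e^{\sigma I}]$, the process $\mathbf X$ stays within $\eta$ of some orbit in $\Omega$.*

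**Corollary 2 (Metastability and oscillation).** *Each of the following occurs for a sequence of feeders as in Theorem 1.*

*(i) Let $0<a_1<\dots<a_n$, with $n\ge2$, and let $\eta>0$. For each $j$, some initial distribution keeps $|X_0-a_j|\le\eta$ throughout $[0,e^{\sigma I}]$ with probability at least $1-e^{-\sigma I}$. The total-variation mixing time is $e^{\Theta(I)}$.*

*(ii) Let $\Gamma>1$. There are $a,T>0$, independent of $I$, and an initial distribution such that, with probability at least $1-e^{-\sigma I}$, $X_0$ goes below $a$ and above $\Gamma a$ in every interval of length $T$ in $[0,e^{\sigma I}]$.*

The mechanism is as follows. Two EVs share a short branch, which we call a *lateral*. A higher upstream price shifts power from the nearer EV to the farther one. If the nearer EV is patient, it draws almost the same energy over a longer time, while the farther EV loses less. Mean consumption can thus rise with the price. The fluid model misses this effect because it imposes the lateral's constraint on mean loads.

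Mixtures of laterals produce arbitrary immediate and delayed responses to the price. A separate congested branch closes the loop: its backlog sets the price and accumulates the laterals' excess consumption.

**Remark 1.** Estimate (5), and hence both corollaries, also holds for the AC model of [2] if all lines have the same reactance-to-resistance ratio and the permitted relative voltage drop is sufficiently small. The zero resistances in the construction can be made positive. Both facts are proved in the Appendix.

## IV. Case study

Theorem 1 uses widely separated rates. If we add a transformer limit to (1), bistability occurs with two types and ordinary parameters. Units are kW and hours.

Attach $N$ laterals to the root. Each has a near bus and a far bus, with edge resistances $1$ and $2$, and $\delta=12$. Its constraint is $p_{\rm near}+3p_{\rm far}\le12$. The transformer limits the total power to $2.56N$. All buses have $\lambda=1/4$ and $\nu=1/12$, and so are occupied with probability $3/4$.

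Near EVs have cap $6$ and an exponential requirement with mean $6$ kWh. Far EVs have cap $3$. In this section only, far EVs have $B=3D$, so they charge throughout their stay.

**Proposition 1.** *There is $\sigma>0$ such that, for large $N$, each of the following regimes lasts until time $e^{\sigma N}$ with probability at least $1-e^{-\sigma N}$, from a suitable initial distribution.*

*(a) The transformer limit is slack, and every uncharged near EV receives $6$ kW.*

*(b) The transformer is saturated, and every EV receives less than $3$ kW.*

At a constant rate $p$, a near bus holds an uncharged EV with probability $z(p)=3/(4+8p)$. Without the transformer, a lone EV receives its cap and a pair receives $(6,2)$. The mean load of a lateral is then
$$6z(6)+\tfrac34\big(3-z(6)\big)=\tfrac{531}{208}<2.56. \tag{6}$$
Charging everybody at $3$ kW gives the larger mean load
$$3\big(z(3)+\tfrac34\big)=\tfrac{18}{7}>2.56. \tag{7}$$
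Throttling therefore creates the load that sustains it. The margins are small, so this example needs large $N$.

## V. Accuracy of the fluid approximation with few leaves

We return to the model of Section II.

**Theorem 2.** *Fix a finite set of types and $p_{\min}>0$. There is a constant $C$ such that the following holds for every feeder with these types and rate floor $p_{\min}$. Let $\mathbf z^*$ solve (3) with the rates (4). For every initial state, every set $\mathcal S$ of chargers and every $T\ge1$,*
$$\frac1T\int_0^T\mathbb E\,\Big|\frac1I\sum_{i\in\mathcal S}\big(Z_i(t)-z_i^*\big)\Big|\,dt\le C\Big[\Big(\frac LI\Big)^{1/6}+\frac1{\sqrt T}\Big]. \tag{8}$$

Letting $T\to\infty$ gives a bound in stationarity.

The condition $L=o(I)$ cannot be weakened to $L\le\eta I$ for any $\eta>0$. Take the feeders of Corollary 2(i) with two levels, and let $\mathcal S$ be their chargers. Attach to the root a separate zero-resistance line of chargers of an existing type, with length proportional to the original size and large enough that $L\le\eta I$. This line does not interact with the rest. The two regimes still differ by order $I$ for an exponentially long time. Hence no replacement for $\mathbf z^*$ makes the left side of (8) vanish for all initial states as $I\to\infty$ and then $T\to\infty$.

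## VI. Concluding remarks

Under the assumptions of Theorem 2, the OPF description extends to one charger per bus when the number of buses per leaf grows. Otherwise, the network need not have a single operating point on any subexponential time scale. This does not contradict the limit theorems of [3], [4], and we do not claim that the particular feeders studied in [2] are metastable.

We have not determined the stationary weights of the regimes or the best exponent in (8). It also remains open whether a single exponential type can be metastable.

## Appendix: Proofs

We write $\mathcal A$ for the generator. For a function $\xi$ of the state, $\xi(t)-\xi(0)-\int_0^t\mathcal A\xi$ is its *martingale part*. Our use of this decomposition follows the standard method surveyed in [15].

### Proof of Theorem 1

**Step 1: Normal form.** Define $\mathbf A_0$ by $(\mathbf A_0\mathbf x)_0=\sum_{k\ge1}x_k$ and $(\mathbf A_0\mathbf x)_k=-kx_k$ for $k\ge1$. It satisfies the rank condition of Definition 1, by the Vandermonde determinant.

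By pole placement for observable pairs [14], some matrix $\mathbf A_1=\mathbf A-\mathbf v\mathbf e_0^\top$ has the same characteristic polynomial as $\mathbf A_0$. It also satisfies the rank condition. Let $\mathbf O_j$ have rows $\mathbf e_0^\top\mathbf A_j^k$, $0\le k\le d$. Then $\mathbf O_j\mathbf A_j\mathbf O_j^{-1}$ is the same companion matrix for $j=0,1$. The substitution $\mathbf x\mapsto\mathbf O_0^{-1}\mathbf O_1\mathbf x$ therefore turns $\mathbf A_1$ into $\mathbf A_0$, and it preserves $x_0$.

After rescaling $\mathbf x$ and adjusting $\eta$, we may assume that
$$f_0(\mathbf x)=F_0(x_0)+\sum_{k=1}^dx_k,\qquad f_k(\mathbf x)=-kx_k+F_k(x_0), \tag{9}$$
and that $x_0\in[\theta_-,\theta_+]$ on $\mathcal K$, where $0<\theta_-<\theta_+<1$.

**Step 2: Laterals.** For $\theta>0$, let $P(\theta)\in(0,\frac12)$ solve
$$\frac1P-\frac1{1-P}=\frac\theta2.$$
The function $P$ is smooth and strictly decreasing.

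A lateral has a near bus and a far bus, with both edge resistances equal to $1$. Choose $\theta_-\le\alpha<\beta\le\theta_+$. Give the near bus the cap $P(\alpha)$ and the far bus the cap $(1-P(\beta))/2$. Let $\bar P(\theta)$ be $P(\theta)$ truncated to $[P(\beta),P(\alpha)]$. We call $\bar P$ and $(1-\bar P)/2$ the *shared rates* of the near and far buses.

One of the two buses serves *residents* and the other *visitors*. Denote their caps by $c$ and $c'$. Choose $k\in\{1,\dots,d\}$, $\mu\in(0,k/c)$ and $a>0$, and put
$$\nu=k-\mu c,\qquad \bar r=\nu/(2k)\in(0,\tfrac12).$$
Residents have type $(\nu,\mu,\nu,c)$. Visitors have type $(1,1/\varepsilon,a/\varepsilon,c')$, where $\varepsilon>0$ is chosen last.

A *class* $g$ consists of $\alpha,\beta,k,\mu,a$ and the position of the visitors. Write the visitor's shared rate as $\varphi(\theta)$ and the resident's as $c-\psi(\theta)$. Define
$$S_g=\bar r\,\frac{\varphi-\psi}{\varphi+a},\qquad Y_g=c\mu\bar r\,\frac{\psi}{\varphi+a}.$$
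These functions of $\theta$ do not depend on $\varepsilon$.

**Lemma 1.** *There are finitely many classes, using every index $k$, positive rationals $m_g$, and constants $b_0,\dots,b_d$ such that on $[\theta_-,\theta_+]$,*
$$\Big|b_0-\theta+\sum_gm_gS_g-F_0\Big|\le\frac\eta2,\qquad \Big|b_k+\sum_{g:\,k_g=k}m_gY_g-F_k\Big|\le\frac\eta2\quad(k\ge1).$$

*Proof.* Let $\mathcal C\subset C([\theta_-,\theta_+];\mathbb R^{d+1})$ be the closed convex cone generated by all constants and all functions $S_g\mathbf e_0+Y_g\mathbf e_{k_g}$. We show that $\mathcal C$ is the whole space.

A *ramp* on $[\alpha,\beta]$ is a continuous function that is strictly monotone there and constant on either side. Suppose an increasing and a decreasing ramp are available on each cell of a partition. Then any continuous function can be interpolated at the partition points by a constant plus a nonnegative combination of ramps, one per cell. The error is at most the function's largest oscillation on a cell. It thus suffices to obtain both kinds of ramp, on every interval and in every coordinate.

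If the visitor is near, then $\varphi=\bar P$ is a decreasing ramp and $\psi=(\varphi-P(\beta))/2$. Let $\mu\downarrow0$. Uniformly in $\theta$,
$$Y_g\to0,\qquad S_g\to\frac{\varphi+P(\beta)}{4(\varphi+a)}.$$
The limit is an increasing ramp if $a<P(\beta)$ and a decreasing ramp if $a>P(\beta)$. So $\mathcal C$ contains every function supported on coordinate $0$. Adding $-S_g\mathbf e_0$ to a generator shows that it contains every $Y_g\mathbf e_{k_g}$.

With a near visitor, $Y_g$ is a positive multiple of $(\varphi-P(\beta))/(\varphi+a)$, which is a decreasing ramp. With a far visitor, $\varphi=(1-\bar P)/2$ is increasing and $\psi=2\varphi-(1-P(\alpha))$, so $Y_g$ is an increasing ramp.

Hence $\mathcal C$ is the whole space. A small perturbation makes the weights rational and puts every index $k$ in use. ∎

**Step 3: The feeder.** Fix these classes and set
$$m=\sum_gm_g,\qquad \ell_0=\sum_gm_gc_g\bar r_g,\qquad b=b_0+\sum_{k\ge1}\frac{b_k}k-\sum_g\frac{m_gc_g'(1-\bar r_g)}{c_g'+a_g}.$$
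Take $\delta=1$, and let $N$ range over large integers for which all $m_gN$ are integers. The feeder has three parts:

- An edge of resistance $\varepsilon/N$ joins the root to a junction, the *hub*.
- For each $g$, there are $m_gN$ laterals of class $g$ attached to the hub.
- An edge of resistance $(1-\varepsilon)/N$ joins the hub to a line of $M$ *remote* buses. These are connected by zero resistances and have type $(1,\varepsilon^{-3},1,1)$.

Here
$$M=\Big\lceil\frac{2N}\varepsilon\Big(\frac1{\varepsilon^2}-\frac{\ell_0}\varepsilon+b\Big)\Big\rceil. \tag{10}$$
For small fixed $\varepsilon$, the ratio $I/N$ has a finite positive limit. In the rest of this proof, constants in $O(\cdot)$ do not depend on $\varepsilon$, $N$ or time.

Let $r_g$ be the fraction of class-$g$ laterals with an uncharged resident, and put $\zeta_g=(r_g-\bar r_g)/\varepsilon$. Define
$$X_0=\theta=\frac\varepsilon N\sum_iZ_i,\qquad X_k=\frac{b_k}k+\sum_{g:\,k_g=k}m_gc_g\zeta_g.$$
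Write $N\ell$ for the total power of the laterals and $Nv$ for that of the remote buses.

**Lemma 2.** *For small $\varepsilon$, the feeders have a rate floor independent of $N$. In every state with $\theta\in[\theta_-,\theta_+]$:*

- *$v=1-\varepsilon\ell$;*
- *a lone uncharged EV on a lateral receives its cap;*
- *two uncharged EVs on a lateral receive their shared rates at $\theta$, up to $O(\varepsilon)$.*

*Proof.* The remote constraint is $\varepsilon\ell+v\le1$. Let $h_0$ be its multiplier. Lateral $j\ge1$ has the constraint
$$z_{\rm near}p_{\rm near}+2z_{\rm far}p_{\rm far}\le y:=1-\varepsilon(\ell+v),$$
with multiplier $h_j$. Since $\ell\le m$ and $v\le1$, we have $y=1-O(\varepsilon)\ge\frac12$.

Put $H=\sum_{j\ge1}h_j$. The hub price is $\pi=\varepsilon(h_0+H)/N$. The prices on lateral $j$ are $\pi+h_j$ and $\pi+2h_j$, and the remote price is $(h_0+\varepsilon H)/N$.

If $h_j>0$, the constraint of lateral $j$ is tight, and (2) gives $y\le2/h_j$. Hence $h_j\le4$ and $H\le4mN$. Complementary slackness also gives $h_0+H=\sum_iz_ip_i\pi_i\le I$. All prices are thus at most $I/N+8$, for every $\mathbf z\in[0,1]^I$. This proves the rate floor.

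Now let $\theta\in[\theta_-,\theta_+]$. The number of uncharged remote EVs is $Z_R=(N/\varepsilon)(\theta+O(\varepsilon))$. Their common rate $Nv/Z_R=O(\varepsilon)$ is below their cap, so
$$\frac{h_0+\varepsilon H}N=\frac{\theta+O(\varepsilon)}{\varepsilon v}.$$
This forces $h_0>0$. Therefore $v=1-\varepsilon\ell$ and $\pi=\theta+O(\varepsilon)<1$.

The rates on a lateral satisfy the KKT conditions for maximizing $\sum(\log p-\pi p)$ over its uncharged EVs, subject to their caps and the budget $y$. This objective is increasing below the caps. For small $\varepsilon$, either cap alone is feasible. Both together are not, because $P(\alpha)+1-P(\beta)>1$.

A lone EV therefore receives its cap, and a pair exhausts the budget. For a pair, the near rate is the root $yP(y\pi)$ of $1/p-1/(y-p)=\pi/2$, truncated to $[y-1+P(\beta),P(\alpha)]$. This equals $\bar P(\theta)+O(\varepsilon)$. ∎

**Step 4: Fluctuations.** For each class, with the index $g$ suppressed, define the following fractions of its laterals:

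- $q$ and $q'$: the resident bus, respectively the visitor bus, is occupied;
- $u$: both buses hold uncharged EVs;
- $w$: only the visitor bus holds an uncharged EV.

Let $q_R$ be the occupied fraction of remote buses.

Given $\mathbf x\in\mathcal K$, choose $\zeta_g^0=O(1)$ with $b_k/k+\sum_{k_g=k}m_gc_g\zeta^0_g=x_k$ for all $k\ge1$. Initialize the buses independently, each occupied with its stationary probability. This probability is $\frac12$ for residents and remote buses, and $\varepsilon/(\varepsilon+a)$ for visitors. Let $\mathbb P(Z_i=1)$ be $\bar r_g+\varepsilon\zeta_g^0$ for residents, $x_0N/(\varepsilon M)$ for remote buses, and $0$ for visitors. These choices are consistent for small $\varepsilon$.

Consider the finitely many variables $\theta,q_R,r,q,q',u,w$. Let $\mathcal G$ be the event that each starts within $\varepsilon^3$ of its mean, and that each martingale part changes by at most $\varepsilon^3$ over every interval of length at most one in $[0,e^{\sigma I}]$.

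A martingale starting at zero, with jumps at most $J$ and predictable quadratic variation at most $V$, reaches modulus $x$ with probability at most $2\exp(-x^2/(2V+2Jx))$; see [16]. For fixed $\varepsilon$, our variables have jumps of order $1/N$, and the chain jumps at a rate of order at most $N$. On an interval $[n,n+2]$, both $J$ and $V$ are therefore of order $1/N$. A union bound over integers $n\le e^{\sigma I}$, with Hoeffding's inequality at time zero, gives $\mathbb P(\mathcal G)\ge1-e^{-\sigma I}$ for some $\sigma=\sigma(\varepsilon)>0$ and all large $N$.

From now on we work on $\mathcal G$, up to time $\min\{\tau,e^{\sigma I}\}$. In particular, $\mathbf X(0)=\mathbf x+O(\varepsilon)$.

**Lemma 3.** *Suppose $|\mathcal A\xi+\omega\xi|\le E$ along a path, where $\omega>0$. Suppose the martingale part of $\xi$ changes by at most $\rho$ over intervals of length at most one. Then $|\xi(t)|\le|\xi(0)|+(E+\rho)/\omega+2\rho$.*

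*Proof.* Put $A=|\xi(0)|+(E+\rho)/\omega$ and suppose $\xi(t)>A$. Let $s$ be the supremum of the earlier times at which $\xi\le A$. Jumps are at most $\rho$, so $\xi(s)\le A+\rho$. On $(s,t]$ the drift is at most $-\rho$, and the martingale part gains at most $\rho(t-s+1)$. Thus $\xi(t)\le A+2\rho$. The same argument applies to $-\xi$. ∎

An occupied fraction $\xi$ of buses of type $(\lambda,\mu,\nu,c)$ has drift $\lambda-(\lambda+\nu)\xi$. Lemma 3 gives
$$q=\tfrac12+O(\varepsilon^3),\qquad q_R=\tfrac12+O(\varepsilon^3),\qquad u+w\le q'=O(\varepsilon). \tag{11}$$

**Step 5: Drifts.** Put $U=u/\varepsilon$ and $W=w/\varepsilon$, both of which are $O(1)$. By Lemma 2 and (11),
$$\begin{aligned}
\mathcal Ar&=-k(r-\bar r)+\varepsilon\mu\psi(\theta)U+O(\varepsilon^2),\\
\mathcal Au&=r-(\varphi(\theta)+a)U+O(\varepsilon),\\
\mathcal Aw&=1-r-(c'+a)W+O(\varepsilon).
\end{aligned} \tag{12}$$
The first line is a rewriting of $\nu(1-q)-\nu r-\mu(cr-\psi u)+O(\varepsilon^2)$. The main terms of the other two lines are visitor arrivals, completions and departures. Blocked visitors, resident transitions during a visit, and the rate error in Lemma 2 each contribute $O(\varepsilon)$.

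Lemma 3 now gives $r-\bar r=O(\varepsilon)$, so $\zeta=O(1)$. The lateral load is
$$\ell=\ell_0+\varepsilon\sum_gm_g\big[c_g\zeta_g+(\varphi_g-\psi_g)U_g+c_g'W_g\big]+O(\varepsilon^2).$$
The laterals contribute $\varepsilon\sum_gm_g\mathcal A(r_g+u_g+w_g)=O(\varepsilon)$ to $\mathcal A\theta$. The remote buses contribute
$$\frac\varepsilon N\Big[M(1-q_R)-Z_R-\varepsilon^{-3}N(1-\varepsilon\ell)\Big]=b-\theta+\frac{\ell-\ell_0}\varepsilon+O(\varepsilon),$$
by (10) and (11). Consequently,
$$\begin{aligned}
\mathcal AX_0&=b-\theta+\sum_{k\ge1}\Big(X_k-\frac{b_k}k\Big)+\sum_gm_g\big[(\varphi_g-\psi_g)U_g+c_g'W_g\big]+O(\varepsilon),\\
\mathcal AX_k&=-kX_k+b_k+\sum_{g:\,k_g=k}m_gc_g\mu_g\psi_gU_g+O(\varepsilon).
\end{aligned} \tag{13}$$

**Step 6: Averaging.** Integrate the last two lines of (12) over any interval of length at most one. Since $u$, $w$ and $r-\bar r$ are $O(\varepsilon)$,
$$\int\big[(\varphi(\theta)+a)U-\bar r\big]=O(\varepsilon),\qquad \int\big[(c'+a)W-(1-\bar r)\big]=O(\varepsilon). \tag{14}$$
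By (13), $\mathcal A\theta=O(1)$. Hence $\theta$ varies by $O(\sqrt\varepsilon)$ on intervals of length $\sqrt\varepsilon$.

Let $\chi$ be a fixed Lipschitz function and let $t-s\le1$. Divide $[s,t]$ into $O(\varepsilon^{-1/2})$ intervals of length at most $\sqrt\varepsilon$. On each, freeze $\chi(\theta)/(\varphi(\theta)+a)$ at its initial value and apply (14). Each interval contributes an error $O(\varepsilon)$, so
$$\int_s^t\chi(\theta)U=\int_s^t\frac{\bar r\,\chi(\theta)}{\varphi(\theta)+a}+O(\sqrt\varepsilon).$$

Apply this in (13) with $\chi=\varphi-\psi$ and $\chi=\psi$, and use (14) for $W$. The martingale part of $\mathbf X$ changes by $O(\varepsilon^2)$. By the definition of $b$,
$$\begin{aligned}
X_0(t)-X_0(s)&=\int_s^t\Big[b_0-\theta+\sum_gm_gS_g(\theta)+\sum_{k\ge1}X_k\Big]+O(\sqrt\varepsilon),\\
X_k(t)-X_k(s)&=\int_s^t\Big[-kX_k+b_k+\sum_{g:\,k_g=k}m_gY_g(\theta)\Big]+O(\sqrt\varepsilon).
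\end{aligned}$$
By (9) and Lemma 1, the left side of (5) is at most $\eta/2+O(\sqrt\varepsilon)$. Fixing a sufficiently small $\varepsilon$ completes the proof. ∎

### Proof of Corollary 1

Let $L_f$ be a Lipschitz constant of $\mathbf f$. Suppose (5) holds with accuracy $\eta'$. For any solution $\boldsymbol\xi$ of the differential equation, Gronwall's inequality gives
$$|\mathbf X(s+t)-\boldsymbol\xi(t)|\le\big(|\mathbf X(s)-\boldsymbol\xi(0)|+(t+1)\eta'\big)e^{L_ft} \tag{15}$$
as long as $s+t\le\min\{\tau,e^{\sigma I}\}$.

Let $\mathcal K$ be the closed $\rho$-neighborhood of $\Omega$. Take $\rho\le\eta e^{-L_fT}/2$ so small that $\mathcal K$ lies in $\{x_0>0\}$ and in the basin of $\Omega$. By asymptotic stability there are $\rho'\in(0,\rho/2)$ and $T'\ge T$ such that solutions starting within $\rho'$ of $\Omega$ stay within $\rho/2$ of it, and are within $\rho'/2$ of it at time $T'$.

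Apply Theorem 1 with $\mathbf x\in\Omega$ and $(T'+1)\eta'e^{L_fT'}<\rho'/2$. By (15) and induction, $\mathbf X$ is within $\rho'$ of $\Omega$ at multiples of $T'$, and within $3\rho/4$ in between. Thus $\tau>e^{\sigma I}$. Finally, apply (15) with $\boldsymbol\xi(0)$ a point of $\Omega$ nearest to $\mathbf X(s)$. ∎

### Proof of Corollary 2

For (i), take $\dot x_0=F_0(x_0)+x_1$ and $\dot x_1=-x_1$, where $F_0$ is smooth and Lipschitz with $F_0(a_j)=0$ and $F_0'(a_j)<0$. Each point $(a_j,0)$ is asymptotically stable. Run the preceding proof with $\mathcal K$ a union of small disjoint neighborhoods of these points, starting from each point in turn.

At time $e^{\sigma I}$, two of the resulting laws are at total-variation distance $1-o(1)$. They cannot both be within $1/4$ of stationarity, so the mixing time is at least $e^{\sigma I}$. Conversely, from any state, each bus is empty at time one with probability bounded below, independently of the others. The whole network is then empty with probability at least $e^{-CI}$ for some $C$. Doeblin's condition gives mixing time $e^{O(I)}$.

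For (ii), take the van der Pol system
$$\dot x_0=x_1+s-s^3/3,\qquad \dot x_1=-s,\qquad s=x_0-s_0.$$
It has an asymptotically stable periodic orbit. Choose $s_0$ so that $0<\min x_0<\Gamma^{-1}\max x_0$ on this orbit. Modify the cubic far from the orbit to make it Lipschitz. Apply Corollary 1 with $T$ the period and $\eta$ small. ∎

### Proof of Remark 1

With a common reactance-to-resistance ratio, and after merging buses joined by zero resistance, the AC equations of [2] reduce to
$$V_j=V_0-\sum_iR(i,j)z_ip_i/V_i.$$
Put $\omega=(V_0-V_{\min})/(V_0+V_{\min})$. A solution in $[V_{\min},V_0]^I$ requires
$$\sum_iR(i,j)z_ip_i\le V_0(V_0-V_{\min})=(1+\omega)\delta\quad\text{for all } j.$$
By Brouwer's theorem, such a solution exists if these sums are at most $V_{\min}(V_0-V_{\min})=(1-\omega)\delta$. We may normalize $\delta=1$ by scaling the resistances.

Let $\mathbf p$ and $\mathbf p'$ be the linearized and AC rates of the uncharged EVs. Then $(1-\omega)\mathbf p$ is AC-feasible, and $\mathbf p'/(1+\omega)$ is feasible in (1). All caps are at most one, and the logarithm is strongly concave on $(0,1]$. Hence
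$$\frac12\Big\|\frac{\mathbf p'}{1+\omega}-\mathbf p\Big\|_2^2\le I\log\frac{1+\omega}{1-\omega}.$$
It follows that $\|\mathbf p'-\mathbf p\|_1=O(I\sqrt\omega)$. For fixed $\varepsilon$ and small enough $\omega$, the drifts in (12) and (13) change by at most $\varepsilon^2$, uniformly in $N$. Steps 4 and 6 apply unchanged.

Giving the remote line positive resistances with total $\omega/N$ changes each $R(i,j)$ by a factor of at most $1+\omega$, so the same argument applies. ∎

### Proof of Proposition 1

Consider two stationary reference systems. The first has no transformer limit. The second charges every uncharged EV at rate $3$. In both, the laterals are independent, identically distributed finite Markov chains.

Apply Hoeffding's inequality on a time grid of small fixed mesh, and a Poisson tail bound to the number of jumps between grid points. By (6) and (7), with probability at least $1-e^{-\sigma N}$, the first system's load stays below $2.56N$ and the second's stays above it until time $e^{\sigma N}$.

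Drive the true system with the initial state, arrivals, requirements and parking times of a reference system. It coincides with the first system as long as that system respects the transformer limit. This proves (a).

For (b), suppose all true rates have so far been at most $3$. Every EV that is uncharged in the second system is then uncharged in the true system. There are thus more than $2.56N/3$ uncharged EVs. Dividing $2.56N$ equally gives each a rate below $3$, which satisfies all caps and voltage constraints. This division is optimal under the transformer constraint alone, so it is the true allocation. Induction over jump times proves (b). ∎

### Proof of Theorem 2

Constants depend only on the types and $p_{\min}$. Write $\langle\xi\rangle=T^{-1}\int_0^T\mathbb E\,\xi(t)\,dt$. We use a centered version of the quadratic Lyapunov function of [17], applied to blocks of buses.

**Prices.** Fix a choice of multipliers in each state. At every charger put
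$$\bar\pi_i=\min\{\pi_i,1/p_{\min}\},\qquad \kappa_i=(1/c_i-\bar\pi_i)^+,\qquad p_i=\frac1{\bar\pi_i+\kappa_i},\qquad \Lambda_i=Z_ip_i.$$
When $Z_i=1$, the rate floor implies that $\bar\pi_i=\pi_i$ and that $p_i$ is the actual rate. Stars denote the same quantities at $\mathbf z^*$, where no truncation occurs.

Complementary slackness and feasibility give
$$\sum_i\Lambda_i\bar\pi_i=\delta\sum_jh_j\ge\sum_i\Lambda_i^*\bar\pi_i,\qquad \sum_i\Lambda_i^*\pi_i^*=\delta\sum_jh_j^*\ge\sum_i\Lambda_i\pi_i^*.$$
Therefore
$$\sum_i(\Lambda_i-\Lambda_i^*)(\bar\pi_i-\pi_i^*)\ge0. \tag{16}$$

**Blocks.** Partition the buses into $L$ paths directed away from the root. Split the chargers on each path into subsequences by type and by membership of $\mathcal S$. Cut each subsequence into consecutive blocks $G$ of $n$ chargers. This leaves $O(nL)$ chargers over.

Let $o_G$ be the sum of the oscillations of $\bar\pi$ and $\pi^*$ on $G$. Both prices are bounded and nondecreasing along a path, so $\sum_Go_G=O(L)$ in every state. The quantities $p,\kappa,z^*,\Lambda^*$ are Lipschitz functions of these prices, and vary by $O(o_G)$ on $G$.

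Let $Z_G$ and $Q_G$ be block averages, and put $\Lambda_G=Z_Gp_G$. For all other quantities, the subscript $G$ denotes the value at the first bus of the block. Then (16) gives
$$\sum_G(\Lambda_G-\Lambda_G^*)(\bar\pi_G-\pi_G^*)\ge-O(L). \tag{17}$$

**One block.** Put $\rho=n^{-1/2}+T^{-1}$ and $\rho_G=\rho+\langle o_G\rangle$. Let $Z_i^c$ describe the same EVs when they are always charged at their caps. Then $Z_i\ge Z_i^c$. The pairs $(Q_i,Z_i^c)$ are independent irreducible three-state chains, and $Z_i^c$ has stationary mean $z^c=\gamma/(\nu+\mu c)$. Hence
$$\langle|Z_G^c-z^c|\rangle+\langle|\lambda(1-Q_G)-\gamma|\rangle=O(\rho).$$
Since $\gamma=\nu z_G^*+\mu\Lambda_G^*$, we have
$$\mathcal AZ_G=-\nu(Z_G-z_G^*)-\mu(\Lambda_G-\Lambda_G^*)+E_G,\qquad\langle|E_G|\rangle=O(\rho_G). \tag{18}$$

Apply Dynkin's formula to $(Z_G-z_G^*)^2$. The boundary term is $O(1/T)$ and the second-order jump term is $O(1/n)$. Thus
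$$\nu\langle(Z_G-z_G^*)^2\rangle+\mu\langle(Z_G-z_G^*)(\Lambda_G-\Lambda_G^*)\rangle=O(\rho_G).$$
In the second term, substitute
$$Z_G-z_G^*=\Lambda_G^*\Big(\frac1{p_G}-\frac1{p_G^*}\Big)+\frac{\Lambda_G-\Lambda_G^*}{p_G}$$
and discard the resulting square. As $\Lambda_G^*$ is bounded above and away from zero,
$$\frac{\nu}{\mu\Lambda_G^*}\langle(Z_G-z_G^*)^2\rangle+\big\langle(\Lambda_G-\Lambda_G^*)(\bar\pi_G-\pi_G^*+\kappa_G-\kappa_G^*)\big\rangle\le O(\rho_G). \tag{19}$$

It remains to remove the terms in $\kappa$. Note that $\Lambda_G^*\le cz^c$. If $\kappa_G>0$, then $p_G=c$ and $\Lambda_G-\Lambda_G^*\ge c(Z_G^c-z^c)$. Hence $\langle(\Lambda_G-\Lambda_G^*)\kappa_G\rangle\ge-O(\rho)$.

If $\kappa_G^*>0$, then $z_G^*=z^c$, and averaging (18) gives
$$\mu\langle\Lambda_G-\Lambda_G^*\rangle=-\nu\langle Z_G-z^c\rangle+O(\rho_G)\le O(\rho_G).$$
So (19) remains valid with $\kappa_G-\kappa_G^*$ deleted.

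**Summation.** Sum over the blocks and use (17):
$$n\sum_G\langle(Z_G-z_G^*)^2\rangle=O(I\rho+nL).$$
Each block lies inside $\mathcal S$ or is disjoint from it. By the Cauchy–Schwarz inequality, the left side of (8) is
$$O\Big(\frac{nL}I+\sqrt{\rho+\frac{nL}I}\Big).$$
Taking $n=\lceil(I/L)^{2/3}\rceil$ proves (8). ∎
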